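\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\eigv}{eigv}
\DeclareMathOperator{\vc}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Sharp Sample Threshold for Low-rank Multitask Regression\\ with Shared Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the common mechanism regression (CMR) model of Gigi et al., $I$ tasks apply the same $R$ filters to inputs with $B$ bands and $P$ pixels. When each task has its own inputs, many tasks can make up for a small number $T$ of samples per task. We determine how far this extends to multi-label data, where all tasks label the same $T$ inputs. For $T<PR$ and $R=o(B)$, we prove that no estimator correlates with the filters if
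$\min\{I,PR\}\,T(T+1)\le(1-\delta)BPR^2$.
In particular, $\sqrt{BR}$ inputs are needed however many tasks there are. The threshold is sharp, including its constant, when $T=O(P)$. When $T=o(P)$ the unmodified CMR algorithm attains it, and we find the exact limiting accuracy of that algorithm. Replacing its sample covariance by the true covariance costs a polynomial factor in $T$. Finally, for $C\sqrt{BR}\le T\le P$, a convex program benefits from additional tasks without limit. It is rate optimal for Gaussian task parameters, and it recovers the filters exactly when the task parameters form a tight frame.
\end{abstract}

\section{Introduction}

A representation that is too large to learn from one small data set can often be learned from many of them. Gigi, Wiesel, Nevo, Elidan, Hassidim and Matias \cite{gigi} showed this for matrix-valued inputs. In their CMR model, a common matrix $W$ reduces $B$ bands to $R$, and each task applies its own linear head to the resulting $PR$ features. For fixed $R$ and $T\le P$, their spectral algorithm finds $W$ to accuracy $\epsilon$ once $IT^2\gtrsim BP/\epsilon^2$, up to logarithms. Thus $T$ may stay bounded if the number of tasks $I$ is large enough.

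Their proof treats the inputs of different tasks as independent. This suits their first application, in which the tasks are different river sites. Their second application is multi-label learning with a convolutional layer, where the natural tasks are different labels of the \emph{same} images. A new task then supplies labels but no inputs, and it is unclear how much it can help.

In this work we answer this question in the scarce regime, where a task has fewer samples than its head has parameters. The answer is governed by
\begin{equation}\label{eq:N}
N(m)=\frac{m\,T(T+1)}{PR^2},
\end{equation}
where $m\le\min\{I,PR\}$ is the dimension of the span of the heads. If $N(m)<(1-\delta)B$, no estimator has non-vanishing overlap with $W$ (Theorem \ref{thm:lower}). If $N(m)>(1+\delta)B$, the heads are well spread and $T=O(P)$, a spectral estimator has (Theorem \ref{thm:spectral}). The number of inputs needed therefore falls like $I^{-1/2}$ until it reaches $\sqrt{BR}$, and then stops falling. A constant factor above this floor, the error again decreases like $I^{-1/2}$ for all $I$ (Theorem \ref{thm:convex} and Corollary \ref{cor}).

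These sample sizes can be far below both $B$ and $P$. The least squares objective carries no information there, since almost every candidate $W$ fits all the labels exactly.

\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\Id$ is the identity. A \emph{frame} is a matrix with orthonormal columns. A family of vectors $v_i$ is a \emph{tight frame} if $\sum_iv_iv_i^\top$ is a positive multiple of $\Id$. We write $\eigv_R(M)$ for a frame of $R$ leading eigenvectors, and $\Pi_U$ for the projection onto the column span of $U$. The constants $c,C>0$ may change between lines. Applied to random quantities, $O(\cdot)$ and $o(\cdot)$ hold in probability.

\section{Related work}

{\bf Multitask Learning}: Rates for learning a shared subspace are given in \cite{tjj,niu,cck,yw}. These works concern vector inputs, that is $P=1$. In that case shared inputs are of limited use, because the labels depend only on the projection of $W$ onto the span of the $T$ inputs. The effect studied here needs the matrix structure of \cite{gigi}. The Fano argument in Corollary \ref{cor} adapts the Gaussian-head calculations of Niu et al.\ \cite{niu} and Yang and Wu \cite{yw}.

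{\bf Low-rank Matrix and Tensor Recovery}: With shared inputs, CMR is a tensor-on-tensor regression. Luo and Zhang \cite{lz} recover the whole coefficient tensor under a restricted isometry property. This property forces $T\ge\max\{B,P\}$, since otherwise some rank-one matrix is orthogonal to all the inputs. We estimate only $W$, and need $T\asymp\sqrt{BR}$. Our convex program follows the use of positivity and mixed-norm isometries in \cite{csv,ccg,kkrt}. Those works use independent measurements, whereas our $T(T+1)/2$ measurements are built from only $T$ inputs.

{\bf Weak Recovery}: Lu and Li \cite{ll} and Mondelli and Montanari \cite{mm} found sharp thresholds for phase retrieval from independent scalar measurements. Our reweighting is a matrix version of that in \cite{mm}. Our lower bound uses the second moment method, as in \cite{banks,mm}. Its main ingredient is an inequality for an orthogonal integral, which we derive from classical identities \cite{hua,chikuse}. The limit $1-\lambda^{-2}$ in Theorem \ref{thm:spectral} is the familiar one for spiked Wigner matrices \cite{bgn}.

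{\bf Recovery from a Gram Matrix}: When the heads form a tight frame, the data reduce to the image of $WW^\top$ under a random completely positive map. Generic identifiability from Gram matrices is studied in \cite{bdes}. The scale $\sqrt{BR}$ also appears in work of Winter \cite{winter} and of Harrow, Montanaro and Short \cite{hms}. They show that a random quantum channel with output dimension of this order approximately preserves the trace distance between rank-$R$ states, and \cite{hms} shows that the order is optimal for that purpose. These are embedding results, which give neither an estimation threshold nor a recovery algorithm.

\section{CMR with Shared Inputs}

We observe inputs $X_1,\dots,X_T\in\R^{B\times P}$ and labels
\[
y_{it}=\tr(W^\top X_tV_i),\qquad i\le I,\quad t\le T,
\]
where $W\in\R^{B\times R}$ has rank $R$, and both $W$ and the heads $V_i\in\R^{P\times R}$ are unknown. Put $d=PR$. Let $A\in\R^{T\times d}$ have rows $\vc(X_t^\top W)$, and let $V\in\R^{d\times I}$ have columns $\vc(V_i)$. The label matrix is then $Y=AV$. Define
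\[
H=VV^\top,\qquad Q=\sum_iV_i^\top V_i,\qquad K=YY^\top=AHA^\top,\qquad K_0=K-\frac{\tr K}{T}\Id .
\]
The inputs define a linear map from symmetric $B\times B$ matrices to symmetric $T\times T$ matrices, together with its adjoint:
\[
\Phi(M)_{tt'}=\tr(X_t^\top MX_{t'}),\qquad \Phi^*(D)=\sum_{t,t'}D_{tt'}X_tX_{t'}^\top .
\]
The sample covariance of the bands is $\hat\Gamma=\Phi^*(\Id)/(TP)$. We consider four estimators of $W$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\toprule
CMR & $\hat W=\hat\Gamma^{-1/2}\eigv_R\big(\hat\Gamma^{-1/2}\Phi^*(K)\hat\Gamma^{-1/2}\big)$\\
CMR-NW & $\hat W=\eigv_R\big(\Phi^*(K)\big)$\\
Reweighted & $\hat W=\eigv_R\big(\Phi^*(L(\Id+L)^{-1})\big)$, \ where $L=\sqrt{B/P}\,K_0/\|K_0\|_F$\\
Convex & $\hat W=\hat\Gamma^{-1/2}\eigv_R\big(\hat\Gamma^{1/2}\hat M\hat\Gamma^{1/2}\big)$, \ where $\hat M\in\arg\min_{M\succeq0}\|K-\Phi(M)\|_F$\\
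\bottomrule
\end{tabular}
\end{center}

The first two are Algorithm 1 of \cite{gigi} and its variant without whitening, written in our notation. The last rests on the decomposition
\begin{equation}\label{eq:decomp}
K=\Phi(M_*)+AH_\perp A^\top,\qquad M_*=\tfrac1PWQW^\top,\qquad H_\perp=H-\tfrac1PQ\otimes\Id_P .
\end{equation}
If the heads form a tight frame, then $H_\perp=0$ and $K$ is a linear measurement of a rank-$R$ matrix.

\section{Theoretical Analysis}

All the results use the following assumption.
\begin{itemize}
\item[{[A1]}] {\bf Matrix normal inputs}: $X_t=\Gamma^{1/2}Z_t$, where $\Gamma\succ0$ and the $Z_t$ are independent standard Gaussian matrices. Without loss of generality, $W^\top\Gamma W=\Id$.
\end{itemize}
A known covariance between pixels can be removed by whitening. We measure accuracy by the overlap
\[
\ov=\tfrac1R\tr\big(\Pi_{\Gamma^{1/2}\hat W}\,\Pi_{\Gamma^{1/2}W}\big)\in[0,1].
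\]
For $\Gamma=\Id$, the distance $\mathrm{dist}=\|\Pi_{\hat W}-\Pi_W\|$ used in \cite{gigi} satisfies $1-\ov\le\mathrm{dist}^2\le R(1-\ov)$.

\begin{theorem}\label{thm:lower}
Assume [A1] and $T<PR$. Fix any $V_0\in\R^{d\times I}$ of rank $m\ge1$. Let $\Gamma^{1/2}W$ be a uniform frame, and let $V=OV_0$ for an independent Haar orthogonal matrix $O$. If $N=N(m)<B$, then every estimator, even one that knows $\Gamma$ and $V_0$, satisfies
\[
\E[\ov]\le C\sqrt{\frac{R}{B-N}\log\frac{eB}{B-N}},
\]
where $C$ is an absolute constant.
\end{theorem}

Since $m\le PR$, we always have $N\le T(T+1)/R$. So if $T(T+1)\le(1-\delta)BR$, the expected overlap is $O_\delta(\sqrt{R/B})$. This holds for any number of tasks and any prescribed norms and angles of the heads.

The matching upper bound is asymptotic. Let $m=(\tr H)^2/\tr H^2$ now denote the effective rank of the heads. The estimators do not depend on the scale of the labels, so we normalize $\tr H=\tr H^2=m$.
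\begin{itemize}
\item[{[A2]}] {\bf Well spread heads}: $\|H\|=O(1)$ and $\|\frac RmQ-\Id\|_F^2=o(R)$.
\end{itemize}

\begin{theorem}\label{thm:spectral}
Assume [A1]--[A2], let $B\to\infty$ with $R=o(B)$, and fix $\lambda\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $T=o(P)$ and $N(m)/B\to\lambda^2$, then for any $\Gamma$ the overlap of CMR converges in probability to $\max\{0,1-\lambda^{-2}\}$.
\item[(b)] If $T=o(P)$, $\Gamma=\Id$ and $\frac{T}{T+m}N(m)/B\to\lambda^2$, then the overlap of CMR-NW converges in probability to $\max\{0,1-\lambda^{-2}\}$.
\item[(c)] If $T=O(P)$, $\Gamma=\Id$ and $N(m)/B\to\lambda^2>1$, then the reweighted estimator has $\liminf\E[\ov]>0$.
\end{enumerate}
\end{theorem}

When $V_0V_0^\top$ is a projection, the two meanings of $m$ agree and the random heads of Theorem \ref{thm:lower} satisfy [A2] (see Appendix B). The two theorems then concern the same problem, and $N(m)=B$ is its exact threshold. For bounded $R$ and known $\Gamma$, this covers the whole range $T<PR$. For $T=o(P)$, part (a) shows that nothing is lost by not knowing $\Gamma$.

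Parts (a) and (b) show that whitening matters even when the inputs are already white. For $m=PR$, the threshold of CMR is $T=(BR)^{1/2}$, while that of CMR-NW is $T=(BPR^2)^{1/3}$. The reason is that the diagonal of $K$ is large and nearly constant, so it adds a large multiple of $\hat\Gamma$ to $\Phi^*(K)$. Whitening by $\hat\Gamma$ turns this term into a multiple of $\Id$. Whitening by $\Gamma$ leaves its fluctuations in place.

By part (a), the error of CMR at $T=\lambda\sqrt{BR}$ stays positive for any number of tasks. The convex estimator does not have this limitation.

\begin{theorem}\label{thm:convex}
There are absolute constants $c,C,C_1$ with the following property. Assume [A1] and $C_1\sqrt{BR}\le T\le P$. There is an event $\mathcal E$, depending only on the inputs and of probability at least $1-Ce^{-cT^2}$, such that for any fixed $W$ and heads,
\[
\E\Big[\|\Gamma^{1/2}(\hat M-M_*)\Gamma^{1/2}\|_F\,1_{\mathcal E}\Big]\le C\frac{\sqrt{BR}}{T\sqrt P}\|H_\perp\|_F+C\frac{B\sqrt R}{TP}\|H_\perp\| .
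\]
In particular, if the heads form a tight frame, then on $\mathcal E$ the convex estimator recovers the span of $W$ exactly.
\end{theorem}

\begin{corollary}\label{cor}
Assume [A1] and $2R\le B$, and let the heads have independent standard Gaussian entries. Put $\epsilon^2=BPR^2/(IT^2)$. For every $I\ge1$:
\begin{enumerate}
\item[(i)] If $T<PR$ and $T(T+1)\le(1-\delta)BR$, then every estimator has $\E[\ov]\le C_\delta\sqrt{R/B}$ for some $W$.
\item[(ii)] If $C_1\sqrt{BR}\le T\le P$, then for every $W$ the convex estimator has $1-\ov\le C\epsilon^2$ with probability at least $0.9$.
\item[(iii)] If $T+1\le PR/2$, then for every estimator there is a $W$ for which $1-\ov\ge c\min\{1,\epsilon^2\}$ with probability at least $1/2$.
\end{enumerate}
\end{corollary}

Above the floor, therefore, the tradeoff $IT^2\gtrsim BP/\epsilon^2$ of \cite{gigi} holds with $T$ inputs in place of $IT$.

The idea behind Theorem \ref{thm:lower} is as follows. For two independent uniform frames, the matrix $\Sigma=W^\top W'$ has density proportional to $\det(\Id-\Sigma\Sigma^\top)^{(B-2R-1)/2}$. We show that the correlation of their likelihood ratios is at most $\det(\Id-\Sigma\Sigma^\top)^{-N/2}$ for every $\Sigma$. In the second moment, the data thus do no more than lower the dimension from $B$ to $B-N$, where two random subspaces are still nearly orthogonal. The proofs are in Appendices A--C.

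\section{An Example}

Take one filter, $P=B$ pixels, $\Gamma=\Id$, and $I=B$ heads that form a random orthonormal basis. The results above give the following sample sizes as $B\to\infty$.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Goal & Number of inputs\\
\midrule
Best possible estimator & positive overlap & $(1+o(1))B^{1/2}$\\
CMR & positive overlap & $(1+o(1))B^{1/2}$\\
CMR-NW & positive overlap & $(1+o(1))B^{2/3}$\\
Convex & exact recovery & $\Theta(B^{1/2})$\\
Guarantees based on restricted isometry & exact recovery & at least $B$\\
\bottomrule
\end{tabular}
\end{center}
Adding more heads does not lower the first row. With independent inputs, in contrast, \cite[Theorem 1]{gigi} reaches any fixed accuracy from one sample per task and $O(B^2\log^2B)$ unit heads.

\section{Summary and Future Work}

We found the threshold for learning the common mechanism when all tasks share their inputs. Additional tasks lower it only as far as $\sqrt{BR}$. For $T=o(P)$ the CMR algorithm attains it, thanks to its empirical whitening, and a convex program is exact for tight frames a constant factor above it.

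Several cases remain open. Our lower bound does not cover $T\ge PR$, and for growing $R$ our upper bounds do not cover $P\ll T<PR$. The upper bounds assume noiseless labels and a known pixel covariance. We also have not determined the best constant $C_1$ for exact recovery.

\section*{Appendix A - Proof of the lower bound}

The proof rests on two lemmas. The first controls the average over the heads.

\begin{lemma}\label{lem:orth}
Let $1\le T<d$, let $U,U'$ be independent uniform $d\times m$ frames, and let $M\in\R^{d\times d}$ have $\|M\|<1$. Then
\[
\E\det(\Id-U^\top MU')^{-T}\le\det(\Id-MM^\top)^{-mT(T+1)/(2d^2)} .
\]
\end{lemma}

The second controls the average over the filters.

\begin{lemma}\label{lem:tilt}
Let $\Sigma=W^\top W'$ for independent uniform $B\times R$ frames. For integers $n,k\ge1$ with $B'=B-n\ge9R$,
\[
\E\big[\det(\Id-\Sigma\Sigma^\top)^{-n/2}\|\Sigma\|_F^{2k}\big]\le\Big(\frac{2B}{B'}\Big)^{R^2/2}\Big(\frac{4(R^2+2k)}{B'}\Big)^k .
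\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\Gamma$ is known, we may take $\Gamma=\Id$. We may also assume $B-N\ge10R$, as the bound is otherwise trivial. Let $U_0$ be a frame for the column span of $V_0$. Then $U=OU_0$ is uniform and $Y=(AU)(U_0^\top V_0)$, so it suffices to treat an estimator that observes the inputs and $AU$.

Put $\Pi=WW^\top$. We bound $\E\langle\hat\Pi,\Pi\rangle$ for every matrix-valued statistic with $\|\hat\Pi\|_F\le\sqrt R$. Such a statistic is an $L^1$ limit of continuous ones with the same bound. For a continuous statistic, we may replace $AU$ by $\rho AU+\sqrt{1-\rho^2}\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix, and then let $\rho\uparrow1$. It is therefore enough to prove a bound that is uniform in $\rho<1$.

Let $\E_0$ refer to the model in which the inputs and the $T\times m$ observations are independent standard Gaussians. Let $\ell_{W,U}$ be the likelihood ratio with respect to it. Put $x_t=\vc(X_t^\top)$ and $S=(W\otimes\Id_P)U$. Then $S$ is a frame and row $t$ of $AU$ is $S^\top x_t$. If $y_t$ is the observed row, Mehler's formula gives
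\[
\ell_{W,U}=\prod_t\sum_\alpha\rho^{|\alpha|}h_\alpha(y_t)h_\alpha(S^\top x_t),
\]
where the $h_\alpha$ are the orthonormal Hermite polynomials on $\R^m$. Hence
\[
\E_0[\ell_{W,U}\ell_{W',U'}]=\Big(\sum_{j\ge0}\rho^{2j}\tr\mathrm{Sym}^j(S^\top S')\Big)^T=\det\big(\Id-\rho^2U^\top(\Sigma\otimes\Id_P)U'\big)^{-T}.
\]
Apply Lemma \ref{lem:orth} with $M=\rho^2\Sigma\otimes\Id_P$. Since $PmT(T+1)/d^2=N$, the average of this expression over $U,U'$ is at most $\det(\Id-\Sigma\Sigma^\top)^{-N/2}$.

Note that $\langle\Pi,\Pi'\rangle=\|\Sigma\|_F^2$. For even $k$, the Jensen and Cauchy--Schwarz inequalities give
\[
\big(\E\langle\hat\Pi,\Pi\rangle\big)^k\le\E_0\big\langle\hat\Pi^{\otimes k},\,\E_{W,U}[\ell_{W,U}\Pi^{\otimes k}]\big\rangle
\le R^{k/2}\Big(\E\big[\det(\Id-\Sigma\Sigma^\top)^{-N/2}\|\Sigma\|_F^{2k}\big]\Big)^{1/2}.
\]
Use Lemma \ref{lem:tilt} with $n=\lceil N\rceil$, so that $B'\ge0.9(B-N)$, and with $k=2\lceil R^2\log(2B/B')\rceil$. Taking $k$th roots gives $\E\langle\hat\Pi,\Pi\rangle\le C\sqrt{R^3\log(2B/B')/B'}$. Dividing by $R$ proves the theorem.
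\end{proof}

\subsection*{A.1\quad Proof of Lemma \ref{lem:orth}}
For an $n\times n$ matrix with $\|M\|<1$, let $F_n(M)=\E\det(\Id-MO)^{-T}$, where $O$ is Haar on $O(n)$. This depends only on the singular values of $M$. We compute it for $n=T+1$, reduce larger dimensions to that case, and apply Jensen's inequality twice.

\paragraph{Dimension $T+1$.} We recall the proof of the Poisson kernel identity
\begin{equation}\label{eq:poisson}
F_{T+1}(M)=\det(\Id-MM^\top)^{-T/2}.
\end{equation}
Take $M$ diagonal. In the Cayley coordinates $O=(\Id-\Omega)(\Id+\Omega)^{-1}$, with $\Omega$ skew-symmetric, Haar measure on $SO(T+1)$ has density proportional to $\det(\Id+\Omega)^{-T}$ \cite{hua}. With $\Lambda=(\Id+M)^{-1}(\Id-M)$ we have
\[
\Id-MO=(\Id+M)(\Lambda+\Omega)(\Id+\Omega)^{-1}.
\]
The average over $SO(T+1)$ is therefore
\[
\det(\Id+M)^{-T}\,\frac{\int\det(\Lambda+\Omega)^{-T}d\Omega}{\int\det(\Id+\Omega)^{-T}d\Omega}.
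\]
The substitution $\Omega=\Lambda^{1/2}\Omega'\Lambda^{1/2}$ has Jacobian $(\det\Lambda)^{T/2}$. So the ratio of integrals is $(\det\Lambda)^{-T/2}$, and the average is $\det(\Id-M^2)^{-T/2}$. Passing to the other component of $O(T+1)$ changes the sign of one entry of $M$, which leaves this value unchanged.

\paragraph{Reduction of the dimension.} Let $n\ge T$, and let $\pi_j(M)$ send $f(Z)$ to $f(ZM)$, acting on homogeneous polynomials of degree $j$ in $Z\in\R^{T\times n}$. Then $\sum_j\tr\pi_j(M)=\det(\Id-M)^{-T}$, with terms dominated by those of $(1-\|M\|)^{-nT}$. Thus
\[
F_n(M)=\sum_j\tr\big(\E[\pi_j(O)]\,\pi_j(M)\big).
\]
The operator $\E\pi_j(O)$ projects onto the $O(n)$-invariant polynomials, so each trace may be computed on that subspace. By the first fundamental theorem of invariant theory, the invariants are the functions $p(ZZ^\top)$, where $p$ is a polynomial on symmetric $T\times T$ matrices. Since $n\ge T$, the polynomial $p$ is unique.

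Let $J_{n,T}$ be a uniform $n\times T$ frame. If $ZZ^\top=G$, then $ZO$ has the law of $G^{1/2}J_{n,T}^\top$. Our operator therefore sends $p$ to the polynomial whose value at $G\succ0$ is
\[
\E\,p\big(G^{1/2}J_{n,T}^\top MM^\top J_{n,T}G^{1/2}\big).
\]
The space of these $p$ does not depend on $n$. Moreover, $J_{d,T}$ has the law of $JJ_{T+1,T}$, where $J$ is an independent uniform $d\times(T+1)$ frame. By linearity of the trace and \eqref{eq:poisson},
\begin{equation}\label{eq:dual}
F_d(M)=\E F_{T+1}\big((J^\top MM^\top J)^{1/2}\big)=\E\det\big(J^\top(\Id-MM^\top)J\big)^{-T/2}.
\end{equation}

\paragraph{Two applications of Jensen's inequality.} For $S\succ0$ and a uniform $d\times n$ frame $J$, we have $\E\det(J^\top SJ)^{-d/2}=(\det S)^{-n/2}$. This is the normalization of the matrix angular Gaussian law \cite{chikuse}. It follows by integrating $e^{-\tr Z^\top SZ}$ over $\R^{d\times n}$ in polar coordinates. Jensen's inequality then gives
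\begin{equation}\label{eq:jensen}
\E\det(J^\top SJ)^{-a}\le(\det S)^{-an/d}\qquad\text{for }0\le a\le d/2 .
\end{equation}
Put $a=T(T+1)/(2d)$, which is at most $d/2$. Equations \eqref{eq:dual} and \eqref{eq:jensen} give $F_d(M)\le\det(\Id-MM^\top)^{-a}$. Writing $U'=OU$ and using \eqref{eq:jensen} again,
\[
\E\det(\Id-U^\top MU')^{-T}=\E F_d(UU^\top M)\le\E\det\big(U^\top(\Id-MM^\top)U\big)^{-a}\le\det(\Id-MM^\top)^{-am/d}.
\]
This is the claim. \qed

\subsection*{A.2\quad Proof of Lemma \ref{lem:tilt}}
We use two classical facts \cite{chikuse,muirhead}. First, $\Sigma$ has density proportional to $\det(\Id-\Sigma\Sigma^\top)^{(B-2R-1)/2}$ on $\{\|\Sigma\|<1\}$. The left side of the lemma therefore equals $\kappa\,\E'\|\Sigma\|_F^{2k}$, where $\kappa=\E\det(\Id-\Sigma\Sigma^\top)^{-n/2}$ and $\E'$ refers to frames in dimension $B'$.

Second, $\det(\Id-\Sigma\Sigma^\top)$ is distributed as a product of independent $\mathrm{Beta}(a_j,R/2)$ variables, where $a_j=(B-R-j+1)/2$ for $j\le R$. The digamma function satisfies $\log(x-1)\le\psi(x)\le\log x$, so
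\[
\log\kappa=\sum_{j=1}^R\int_0^{R/2}\big[\psi(a_j+x)-\psi(a_j+x-n/2)\big]dx\le\frac{R^2}2\log\frac{B}{B'-2R-1}\le\frac{R^2}2\log\frac{2B}{B'} .
\]
Finally, realize $W'$ as the polar factor of a standard Gaussian $B'\times R$ matrix $Z$. Then $\E[Z\mid W']=\gamma W'$, where $\gamma\ge\E\sigma_{\min}(Z)\ge\sqrt{B'}-\sqrt R\ge\sqrt{B'}/2$. By Jensen's inequality,
\[
\gamma^{2k}\,\E'\|\Sigma\|_F^{2k}\le\E\|W^\top Z\|_F^{2k}=\E(\chi^2_{R^2})^k\le(R^2+2k)^k .
\]
Multiplying the two bounds proves the lemma. \qed

\section*{Appendix B - Proof of the spectral threshold}

CMR returns the leading eigenspace of $\hat\Gamma^{-1}\Phi^*(K)$, and the convex estimator returns that of $\hat M\hat\Gamma$. Both are equivariant under invertible changes of the band coordinates. The other two estimators are equivariant under rotations. In Appendices B and C we may therefore take $\Gamma=\Id$ and $W=[e_1,\dots,e_R]$.

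We split $B\times B$ matrices into blocks of sizes $R$ and $B-R$. Stack the $X_t^\top$ into $\cX=[\cA,\cZ]\in\R^{TP\times B}$. Here $\cA$ is a rearrangement of $A$, and $\cZ$ is standard Gaussian and independent of $(A,K)$. For $T\times T$ matrices $D,L$ write $\cD=D\otimes\Id_P$ and $\cL=L\otimes\Id_P$. Then $\Phi^*(D)=\cX^\top\cD\cX$.

We need three lemmas. The first describes the signal block. For a symmetric $d\times d$ matrix $H$, let $S(H)$ be the traceless part of $AHA^\top$, and let $Q(H)_{rs}=\langle H,e_re_s^\top\otimes\Id_P\rangle$. For $H=VV^\top$ these are $K_0$ and $Q$.

\begin{lemma}\label{lem:mom}
For symmetric $H,J$ we have $\E\langle S(H),S(J)\rangle=(T^2+T-2)\langle H,J\rangle$, and
\begin{align}
\E\|S(H)AJ\|_F^2+\mathrm{Var}\langle S(H),S(J)\rangle&\le C\big(T^2\|H\|_F^2\|J\|_F^2+T^3\|HJ\|_F^2\big),\label{eq:var}\\
\E\|\Phi^*(S(H))_{11}-(T^2+T-2)Q(H)\|_F^2&\le CR^2PT^2(1+T/d)\|H\|_F^2 .\label{eq:signal}
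\end{align}
\end{lemma}

The second bounds the edge of the noise block.

\begin{lemma}\label{lem:edge}
Let $Z\in\R^{n\times b}$, $g\in\R^n$ and $h\in\R^b$ be independent standard Gaussians, and let $D$ be symmetric. For all $x$,
\begin{equation}\label{eq:gordon}
\Pb\big[\lambda_{\max}(Z^\top DZ)\ge x\big]\le2\,\Pb\Big[\max_{\|w\|\le\|h\|}(g+w)^\top D(g+w)\ge x\Big].
\end{equation}
The maximum is at most $g^\top Dg+2\|h\|\|Dg\|+\|h\|^2\|D\|$. In particular,
\begin{equation}\label{eq:norm}
\E\|Z^\top DZ-(\tr D)\Id\|\le C\big(\sqrt b\,\|D\|_F+b\|D\|\big).
\end{equation}
\end{lemma}

The third couples the two blocks. It is a form of the Mar\v cenko--Pastur equation \cite{sb} that allows $TP\gg B$ and growing $R$.

\begin{lemma}\label{lem:res}
Let $\cA$ and a symmetric $\cD$ be deterministic. Suppose that $\|\cD\|\le C_0$, $\|\cD\|_F^2\le C_0B$ and $\|\cD\cA\|^2\le C_0B$ for a constant $C_0\ge1$. Put
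\[
M=\cX^\top\cD\cX/B,\quad G=(z-M_{22})^{-1},\quad\hat s=\tr G/B,\quad s=\E\hat s,\quad\cD_s=\cD(\Id-s\cD)^{-1}.
\]
Then, uniformly for $\mathrm{Im}\,z\ge2C_0$, we have $\E|\hat s-s|^2=O(B^{-2})$ and
\[
zs=1+\frac sB\tr\cD_s+O(R/B),\qquad\E\Big\|M_{11}+M_{12}GM_{21}-\frac1B\cA^\top\cD_s\cA\Big\|_F^2=O(R^2/B).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
In all three parts $B=O(N(m))=O(T^2/R)$. Hence $T\to\infty$ and $R=o(T)$.

\paragraph{The weights.} In (a) and (c), let $L=\beta K_0$. In (b), let $L=\beta K$. In each case choose $\beta>0$ so that $\|\cL\|_F^2=B$. In (c) this is the matrix $L$ used by the estimator. We claim that
\begin{gather}
\Big\|\frac1B\cA^\top\cL\cA-\Big(\lambda+\frac{\tr\cL}B\Big)\Id\Big\|_F^2=o(R),\label{eq:F1}\\
\|L\|=O(\sqrt{T/P}),\qquad\Big\|\frac1B\cA^\top\cL^2\cA-\Id\Big\|=O(\sqrt{T/P}).\label{eq:F2}
\end{gather}
The variable $\tr K$ has mean $Tm$ and variance $2Tm$. Lemma \ref{lem:mom} with $J=H$ gives $\|K_0\|_F^2=(1+o(1))T^2m$, and so $\|K\|_F^2=(1+o(1))Tm(T+m)$. Consequently
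\[
\beta=\frac{1+o(1)}{\lambda d}\ \text{ in (a) and (c)},\qquad\beta=\frac{1+o(1)}{\lambda d}\cdot\frac T{T+m}\ \text{ in (b)}.
\]
By \eqref{eq:norm}, $\|K_0\|=O(\sqrt{Tm}+T)$ and $\|K\|=O(T+m)$. Since $m\le d$, the bound on $\|L\|$ follows.

In every case $\beta T^2m/(RB)\to\lambda$. By \eqref{eq:signal}, the matrix $\beta\Phi^*(K_0)_{11}/B$ is within $O(R/\sqrt B)$ of $\beta(T^2+T-2)Q/B$ in Frobenius norm. With [A2], this proves \eqref{eq:F1} in (a) and (c). In (b) there is the additional error
\[
\frac{\beta\tr K}{TB}\big(\cA^\top\cA-TP\,\Id\big).
\]
Its Frobenius norm is also $O(R/\sqrt B)$, because $\beta\tr K/T\le\sqrt{B/(PT)}$ and $\|\cA^\top\cA-TP\,\Id\|_F=O(R\sqrt{TP})$.

For a unit vector $u\in\R^R$, let $A_u\in\R^{T\times P}$ have rows $X_t^\top Wu$. Then $u^\top\cA^\top\cL^2\cA u=\tr(L^2A_uA_u^\top)$. For unit $u$ and $x$, the variable $\|A_u^\top x\|^2$ is $\chi^2_P$, and it is a quadratic form in each of $u$ and $x$. A union bound over $1/4$-nets for both vectors gives $\sup_u\|A_uA_u^\top/P-\Id\|=O(\sqrt{T/P})$. Since $P\tr L^2=B$, this completes \eqref{eq:F2}.

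\paragraph{Parts (a) and (b).} Condition on $\cA$, take $D=L$, and put $M'=M-(\tr\cL/B)\Id$. Since $\|L\|\to0$ and $\|\cL\|_F^2=B$, Lemma \ref{lem:edge} gives $\lambda_{\max}(M'_{22})\le2+o(1)$.

Apply Lemma \ref{lem:res} at the point $z+\tr\cL/B$. We have $\cD_s=\cL+s\cL(\Id+o(1))\cL$, so $zs=1+s^2+o(1)$. As $|s|\le1/2$, it follows that $\hat s$ converges to the Stieltjes transform $s_0(z)$ of the semicircle law on $[-2,2]$. This law is therefore the limiting spectrum of $M'_{22}$. Order eigenvalues decreasingly. Since $R=o(B)$, interlacing gives
\begin{equation}\label{eq:inter}
\lambda_R(M')\ge2-o(1),\qquad\lambda_{R+1}(M')\le2+o(1).
\end{equation}

Let $\nu$ be the probability measure defined by $\int f\,d\nu=\frac1R\tr f(M')_{11}$. By the Schur complement formula, Lemma \ref{lem:res}, \eqref{eq:F1} and \eqref{eq:F2}, its Stieltjes transform satisfies
\[
\frac1R\tr\big(z-M'_{11}-M_{12}GM_{21}\big)^{-1}\longrightarrow\frac1{z-\lambda-s_0(z)} .
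\]
Here we used that both inverses have norm at most $1/\mathrm{Im}\,z$. Because $z=s_0+1/s_0$, the limit equals $s_0/(1-\lambda s_0)$. The corresponding measure has no atom at $2$. It has no mass above $2$ if $\lambda\le1$. If $\lambda>1$, its only mass above $2$ is an atom of weight $1-\lambda^{-2}$ at $\lambda+1/\lambda$.

By \eqref{eq:inter}, for any fixed $\eta>0$ the overlap of $\eigv_R(M')$ lies between $\nu((2+\eta,\infty))$ and $\nu([2-\eta,\infty))$ with probability tending to one. Letting $\eta\downarrow0$ proves (b).

In (a), $\tr\cL=0$, and $\Phi^*(K)-\Phi^*(K_0)$ is a multiple of $\hat\Gamma$. CMR therefore returns $\hat\Gamma^{-1/2}\eigv_R(\tilde M)$, where $\tilde M=\hat\Gamma^{-1/2}M\hat\Gamma^{-1/2}$. Since $B=o(TP)$, we have $\|\hat\Gamma-\Id\|\to0$. By the min-max principle, \eqref{eq:inter} also holds for $\tilde M$. Moreover,
\[
(z-\tilde M)^{-1}=\hat\Gamma^{1/2}(z\hat\Gamma-M)^{-1}\hat\Gamma^{1/2}=(z-M)^{-1}+o(1)
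\]
in operator norm. So the preceding argument applies to $\tilde M$. The final multiplication by $\hat\Gamma^{-1/2}$ changes the overlap by $o(1)$.

\paragraph{Part (c).} Take $D=L(\Id+L)^{-1}$ and fix $\theta\in(1/\lambda,1)$. Since $K\succeq0$, we have $L\succeq-(1+o(1))\frac m{\lambda d}\Id$. So with probability at least $1/2$, the matrix $\cA$ satisfies \eqref{eq:F1} with a deterministic $o(R)$, and also
\[
-\theta\Id\preceq L\preceq C\,\Id,\qquad\|\cL\cA\|^2\le CB .
\]
Fix any sequence of such $\cA$. It suffices to show that every subsequence has a further subsequence along which the overlap exceeds a positive constant with probability tending to one.

\emph{The edge.} For $l>-1$, the scalar inequality $\frac l{1+l}(g+w)^2\le w^2+lg^2$ holds, since the difference of its sides is $(w-lg)^2/(1+l)$. Thus the maximum in \eqref{eq:gordon} is at most $\|h\|^2+g^\top\cL g$. As $\tr\cL=0$, we get $\lambda_{\max}(M_{22})\le1+o(1)$. Next,
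\begin{equation}\label{eq:Ds}
\cD_s=\cL-(1-s)\cL^2\big(\Id+(1-s)\cL\big)^{-1}.
\end{equation}
At $s=0$ this shows that $|\tr\cD|\le CB$ and $\|M_{11}\|_F\le C\sqrt R$. Lemma \ref{lem:edge} and the usual bound on the norm of a Gaussian matrix give $\|M_{22}\|\le C$ and $\|M_{21}\|\le C$ with probability tending to one.

\emph{The limiting equations.} By \eqref{eq:Ds}, the functions $\tr\cD_s/B$ and $\tr(\cA^\top\cD_s\cA)/(RB)$ of $s$ are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Along a subsequence they converge locally uniformly to functions $\varphi$ and $\tau$. We have $\varphi(1)=0$, $\tau(1)=\lambda$, and
\begin{equation}\label{eq:strict}
\frac1s+\varphi(s)\ge\frac1s-\frac{1-s}{1-\theta(1-s)}>1\qquad\text{for }0<s<1 .
\end{equation}
We may also assume that the expected spectral distribution of $M_{22}$ converges. The limit has compact support in $(-\infty,1]$. Let $s(z)$ be its Stieltjes transform.

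Lemma \ref{lem:res} gives $z=1/s(z)+\varphi(s(z))$ for large $\mathrm{Im}\,z$. By analytic continuation, this also holds on the interval of real $z>1$ where $s(z)<1$. That interval is all of $(1,\infty)$, because $s(z)=1$ at its left endpoint would force $z=1$. Letting $z\downarrow1$ and using \eqref{eq:strict}, we find that $s(z)\uparrow1$. We can therefore fix a real $z_0>1$ with $\tau(s(z_0))>z_0$.

By Lemma \ref{lem:res}, $\frac1R\tr(M_{11}+M_{12}GM_{21})\to\tau(s(z))$ for large $\mathrm{Im}\,z$. Pass to a subsequence along which the norm bounds, and this convergence at a countable dense set of such $z$, hold almost surely. The functions on the left are then eventually analytic and bounded on each compact subset of $\mathbb C\setminus[-C,1]$. Vitali's theorem extends the convergence to $z_0$.

\emph{The overlap.} Take $G$ at $z_0$ and put $F=\binom{\Id}{GM_{21}}$, so that $\|F\|\le C$. Then
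\[
\tr F^\top(M-z_0)F=\tr(M_{11}+M_{12}GM_{21}-z_0\Id)\ge cR .
\]
Let $\Pi_+$ project onto the eigenvectors of $M$ with eigenvalues above $z_0$. The last display gives $\langle\Pi_+,M-z_0\rangle\ge cR/\|F\|^2$. On the other hand, $0\oplus M_{22}\preceq z_0\Id$, so
\[
\langle\Pi_+,M-z_0\rangle\le\langle\Pi_+,M-0\oplus M_{22}\rangle\le\|\Pi_+W\|_F\big(\|M_{11}\|_F+2\|M_{21}\|_F\big)\le C\sqrt R\,\|\Pi_+W\|_F .
\]
By interlacing, $\Pi_+$ has rank at most $R$, so $\Pi_+\preceq\Pi_{\hat W}$. Hence $\ov\ge\|\Pi_+W\|_F^2/R$ is bounded below.
\end{proof}

\paragraph{The hard instances satisfy [A2].} Let $H$ be a uniform rank-$m$ projection. The covariance of its traceless part is isotropic on the traceless symmetric matrices, because $O(d)$ acts irreducibly on them. Projecting onto the matrices $J\otimes\Id_P$ gives
\[
\E\big\|Q-\tfrac mR\Id\big\|_F^2\le Pm\,\frac{R^2+R-2}{d^2+d-2}\le\frac{2m}P .
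\]
For $T<PR$ we have $mP\ge N(m)$. So if $N(m)\ge cB$, then $\E\|\frac RmQ-\Id\|_F^2=O(R^2/B)=o(R)$. Thus [A2] holds in probability, and Theorem \ref{thm:spectral} applies after conditioning on the heads.

\subsection*{B.1\quad Proof of Lemma \ref{lem:mom}}
Isserlis' formula gives
\begin{align*}
\E\langle AHA^\top,AJA^\top\rangle&=T(T+1)\langle H,J\rangle+T\tr H\tr J,\\
\tfrac1T\E\big[\tr(AHA^\top)\tr(AJA^\top)\big]&=2\langle H,J\rangle+T\tr H\tr J .
\end{align*}
Subtracting yields the mean.

Let $a_t$ be the rows of $A$. Row $t$ of $S(H)AJ$ is $S(H)_{tt}Ja_t+\sum_{t'\ne t}(a_t^\top Ha_{t'})Ja_{t'}$. The first term has second moment at most $C\|H\|_F^2\|J\|_F^2$. Given $a_t$, the other terms are independent, with mean $JHa_t$ and second moment at most $3\|Ha_t\|^2\|J\|_F^2$. Summing over $t$ bounds $\E\|S(H)AJ\|_F^2$ as claimed. The gradient of $\langle S(H),S(J)\rangle$ in $A$ is $2S(H)AJ+2S(J)AH$, so the Gaussian Poincar\'e inequality completes \eqref{eq:var}.

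Entry $(r,s)$ of $\Phi^*(S(H))_{11}$ is $\langle S(H),S(J_{rs})\rangle$, where $J_{rs}=\frac12(e_re_s^\top+e_se_r^\top)\otimes\Id_P$. We have $\|J_{rs}\|_F^2\le P$ and $\sum_{r,s}J_{rs}^2=\frac{R+1}2\Id$. Summing \eqref{eq:var} over $r,s$ gives \eqref{eq:signal}. \qed

\subsection*{B.2\quad Proof of Lemma \ref{lem:edge}}
Let $\mathcal K\subset\R^n$ be compact, and let $\gamma$ be an independent standard normal variable. Consider the processes $v^\top Zu+\gamma$ and $g^\top v+h^\top u$, with first index $(u,y)\in S^{b-1}\times\mathcal K$ and second index $v\in S^{n-1}$. The covariance of the first exceeds that of the second by $(1-u^\top u')(1-v^\top v')$. This is nonnegative, and it vanishes when the first indices agree.

Under these conditions, Gordon's inequality \cite{gordon} states that the min-max of the first process stochastically dominates that of the second, after any common deterministic shift. With the shift $-v^\top y$, it gives
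\[
\Pb\big[\mathrm{dist}(ZS^{b-1},\mathcal K)+\gamma\le0\big]\le\Pb\big[\mathrm{dist}(g,\mathcal K)\le\|h\|\big],
\]
where dist is Euclidean distance. The left side is at least half the probability that $ZS^{b-1}$ meets $\mathcal K$. Let $\mathcal K$ increase to $\{y:y^\top Dy\ge x\}$ to obtain \eqref{eq:gordon}. Expanding the quadratic form and integrating the tails for $D$ and $-D$ gives \eqref{eq:norm}. \qed

\subsection*{B.3\quad Proof of Lemma \ref{lem:res}}
We have $\|G\|\le1$ and $\|s\cD\|\le1/2$. Also, $\|\cD\cZ\|$ is $O(\sqrt B)$ in every fixed $L^p$. Put $\cU=\cZ G\cZ^\top/B$. For fixed real unit vectors $u,v$, the gradients in $\cZ$ are
\[
\nabla\hat s=\frac{2\cD\cZ G^2}{B^2},\qquad\nabla(u^\top\cU v)=\frac{(u+\cD\cU u)(G\cZ^\top v)^\top+(v+\cD\cU v)(G\cZ^\top u)^\top}B .
\]
Since $\|\cD\cU u\|\le\|\cD\cZ\|\|\cZ^\top u\|/B$, the Poincar\'e inequality gives $\mathrm{Var}\,\hat s=O(B^{-2})$ and $\mathrm{Var}(u^\top\cU v)=O(B^{-1})$.

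Gaussian integration by parts in the first factor $\cZ$ of $\cU$ gives
\[
(\Id-s\cD)\,\E\cU=s\,\Id+\cD\mathcal R,\qquad\mathcal R=\E\big[(\hat s-s)\cU+B^{-2}\cZ G^2\cZ^\top\big].
\]
For $j=1,2$ we have $|u^\top\cZ G^j\cZ^\top v|\le\|\cZ^\top u\|\|\cZ^\top v\|$. Together with the variance bound, this shows $\|\mathcal R\|=O(1/B)$. Hence $u^\top\cU v$ is within $O(B^{-1/2})$ of $s\,u^\top(\Id-s\cD)^{-1}v$ in $L^2$.

Now $M_{12}GM_{21}=(\cD\cA)^\top\cU(\cD\cA)/B$, and $\cD+s\cD^2(\Id-s\cD)^{-1}=\cD_s$. Applying the last estimate to each of the $R^2$ entries proves the Frobenius bound. Finally, taking traces in $zG=\Id+M_{22}G$ gives
\[
zs=1-\frac RB+\frac1B\tr(\cD\,\E\cU)=1-\frac RB+\frac sB\tr\cD_s+O\Big(\frac{\|\cD\|_F^2\|\mathcal R\|}B\Big),
\]
and the last term is $O(1/B)$. \qed

\section*{Appendix C - Proof of the convex recovery bound}

The key step is a uniform lower bound for $\Phi$.

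\begin{lemma}\label{lem:embed}
If $C\sqrt B\le T\le P$, then with probability at least $1-e^{-cT^2}$, every symmetric $\Theta$ satisfies
\[
\|\Theta\|_F\le C\frac{\|\Phi(\Theta)\|_F}{T\sqrt P}+C\frac{\sqrt B}T\|\Theta\|_* .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\mathcal E$ be the event that the conclusion of Lemma \ref{lem:embed} holds and $\frac12\Id\preceq\hat\Gamma\preceq2\Id$. It has the stated probability, because $TP\ge T^2\ge C_1^2B$. We work on $\mathcal E$. Since $\tr\Phi(M)=TP\langle\hat\Gamma,M\rangle$, the objective is coercive on $\{M\succeq0\}$, and a minimizer exists. Put $\Theta=\hat M-M_*$ and $\phi=\|\Phi(\Theta)\|_F/(T\sqrt P)$.

We have $\Theta_{22}\succeq0$, and $\Theta'=\Theta-0\oplus\Theta_{22}$ has rank at most $2R$. Also, $|\langle\hat\Gamma,\Theta\rangle|\le\phi\sqrt{T/P}\le\phi$. It follows that $\frac12\tr\Theta_{22}\le\phi+2\|\Theta'\|_*$, and hence
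\[
\|\Theta\|_*\le2\phi+5\sqrt{2R}\,\|\Theta\|_F .
\]
Insert this in Lemma \ref{lem:embed}. If $C_1$ is large enough, we obtain
\begin{equation}\label{eq:cone}
\|\Theta\|_F\le C\phi,\qquad\tr\Theta_{22}\le C\sqrt R\,\phi .
\end{equation}

Put $\Xi=AH_\perp A^\top$ and $\Psi=\Phi^*(S(H_\perp))$. The matrix $\Phi(\hat M)$ is the projection of $K$ onto a convex set that contains $\Phi(M_*)$. By \eqref{eq:decomp},
\[
PT^2\phi^2\le\langle\Phi(\Theta),\Xi\rangle=\langle\Theta,\Psi\rangle+\tfrac1T\tr\Phi(\Theta)\tr\Xi .
\]
Together with \eqref{eq:cone}, this gives
\[
PT^2\|\Theta\|_F\le C\big(\|\Psi_{11}\|_F+\|\Psi_{21}\|_F+\sqrt R\,\|\Psi_{22}\|+\sqrt{TP}\,|\tr\Xi|\big).
\]

It remains to bound the expectations of the four terms. Let $\sigma=T\sqrt P\|H_\perp\|_F$, and note that $Q(H_\perp)=0$ and $\tr H_\perp=0$.
\begin{itemize}
\item By \eqref{eq:signal}, $\E\|\Psi_{11}\|_F\le CR\sigma$.
\item By \eqref{eq:var} with $J=\Id$, $\E\|\Psi_{21}\|_F^2=(B-R)\,\E\|S(H_\perp)A\|_F^2\le CBR\sigma^2$.
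\item Apply \eqref{eq:norm} first to $\cZ$ and then to $A^\top$. Using Lemma \ref{lem:mom} and $B\le TP$,
\[
\E\|\Psi_{22}\|\le C\,\E\big[\sqrt{BP}\,\|S(H_\perp)\|_F+B\|S(H_\perp)\|\big]\le C\big(\sqrt B\,\sigma+BT\|H_\perp\|\big).
\]
\item Directly, $TP\,\E(\tr\Xi)^2=2\sigma^2$.
\end{itemize}
Dividing by $PT^2$ proves the bound. For a tight frame, $H_\perp=0$ and $Q\succ0$. Then $\hat M=M_*$, and $\hat W$ spans its range, which is the span of $W$.
\end{proof}

\subsection*{C.1\quad Proof of Lemma \ref{lem:embed}}
Let $n=\lfloor T/2\rfloor$. Let $Z$ and $Z'$ have as rows the vectors $\vc(X_t^\top)$ of the first $n$ and the next $n$ inputs. With $\Lambda=\Theta\otimes\Id_P$, the matrix $\Upsilon=Z\Lambda Z'^\top$ is a block of $\Phi(\Theta)$. We study the seminorm $f(\Theta)=\|\Upsilon\|_*$, which is at most $\sqrt n\,\|\Phi(\Theta)\|_F$. Put $\mu=n^{3/2}\sqrt P$.

\paragraph{A fixed matrix.} Let $\|\Theta\|_F=1$, so that $\|\Lambda\|_F^2=P$ and $\|\Lambda\|\le1$. Then $\E\|\Upsilon\|_F^2=n^2P$, which gives $\E f\le\mu$. Since $n\le P$, the $L^3$ norm of $\|\Lambda Z'^\top\|$ is at most $C\sqrt P$. Conditioning on $Z'$, we get $\E\|\Upsilon\|^3\le C(nP)^{3/2}$. Now
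\[
\|\Upsilon\|_F^2\le f\,\|\Upsilon\|\le f^{1/2}\big(n\|\Upsilon\|^3\big)^{1/2},
\]
so the Cauchy--Schwarz inequality gives $\E f\ge c\mu$.

The gradient of $f$ in $(Z,Z')$ has norm at most $\|Z\Lambda\|_F+\|Z'\Lambda\|_F$, whose $L^p$ norm is at most $C(\sqrt{nP}+\sqrt p)$. For $p\ge2$, the Maurey--Pisier inequality \cite{pisier} states that $\|f-\E f\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$. Take $p=c_1n^2$ with $c_1$ small. Markov's inequality then shows that $c\mu/2\le f(\Theta)\le2\mu$, except with probability $e^{-c_1n^2}$.

\paragraph{Low-rank matrices.} For a fixed small $\eta$, the symmetric matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size $e^{C_\eta Br}$ \cite{cp}. Take $r=\lfloor c_2T^2/B\rfloor\ge1$ with $c_2$ small. With probability at least $1-e^{-cT^2}$, the preceding bounds hold on the whole net.

The difference between such a matrix and its nearest net point is a sum of two symmetric matrices, each of rank at most $r$ and Frobenius norm at most $\eta$. The supremum $f_{\max}$ of $f$ on this set thus satisfies $f_{\max}\le2\mu+2\eta f_{\max}$, and the infimum is at least $c\mu/2-2\eta f_{\max}$. For small $\eta$ we conclude that
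\[
c'\mu\|\Theta\|_F\le f(\Theta)\le4\mu\|\Theta\|_F\qquad\text{whenever }\mathrm{rank}\,\Theta\le r .
\]

\paragraph{All matrices.} Write $\Theta=\Theta_0+\Theta_1+\cdots$, grouping the eigenvalues into blocks of $r$ in order of decreasing absolute value. Then $\sum_{j\ge1}\|\Theta_j\|_F\le\|\Theta\|_*/\sqrt r$. Hence
\[
f(\Theta)\ge f(\Theta_0)-\sum_{j\ge1}f(\Theta_j)\ge\mu\Big(c'\|\Theta\|_F-(c'+4)\frac{\|\Theta\|_*}{\sqrt r}\Big).
\]
Rearranging proves the lemma. \qed

\subsection*{C.2\quad Proof of Corollary \ref{cor}}
\emph{(i)} The Gaussian matrix $V$ has the law of $OV_0$, where $V_0$ is an independent copy of $V$. Apply Theorem \ref{thm:lower} conditionally on $V_0$.

\emph{(ii)} We may assume that $\epsilon$ is below a small constant. The matrix $Q$ is Wishart with $IP\ge R/\epsilon^2$ degrees of freedom, so $Q\succeq\frac{IP}2\Id$ with probability at least $0.99$. The map $H\mapsto H_\perp$ is an orthogonal projection that annihilates $\Id$ and at most doubles the operator norm. Therefore $\E\|H_\perp\|_F\le Cd\sqrt I$, and by \eqref{eq:norm}, $\E\|H_\perp\|\le C(\sqrt{Id}+d)$. Theorem \ref{thm:convex} gives
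\[
\frac{\E[\|\hat M-M_*\|_F1_{\mathcal E}]}{I\sqrt R}\le C\Big(\epsilon+\frac{\sqrt B}{P\sqrt R}\,\epsilon+\frac T{PR}\,\epsilon^2\Big)\le C\epsilon .
\]
The span of $\hat W$ contains the range of a best rank-$R$ approximation $\hat M_R$ of $\hat M$ in the norm $\|\hat\Gamma^{1/2}\cdot\hat\Gamma^{1/2}\|_F$. On $\mathcal E$ this norm is within a factor two of $\|\cdot\|_F$. So on both events,
\[
\tfrac I2\sqrt{R(1-\ov)}\le\|(\Id-\Pi_{\hat W})M_*\|_F\le\|\hat M_R-M_*\|_F\le C\|\hat M-M_*\|_F .
\]
For large $C_1$ we have $\Pb[\mathcal E]\ge0.99$, and Markov's inequality completes the proof.

\emph{(iii)} Take two frames $W,W'$ with overlap $\omega$ and feature matrices $A,A'$, and put $\Sigma=W^\top W'$. Given the inputs, the columns of $Y$ under $W$ are independent $\mathcal N(0,AA^\top)$ vectors. We have
\[
\E[AA^\top\mid A']=A'(\Sigma^\top\Sigma\otimes\Id_P)A'^\top+d(1-\omega)\Id,\qquad\E\tr(A'A'^\top)^{-1}=\frac T{d-T-1},
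\]
and $\E[A'^\top(A'A'^\top)^{-1}A']=\frac Td\Id$. The expected log-determinants cancel, so the Kullback--Leibler divergence between the two models is
\[
\frac I2\Big(T\omega+\frac{dT(1-\omega)}{d-T-1}-T\Big)=\frac{IT(T+1)}{2(d-T-1)}(1-\omega)\le\frac{2BR}{\epsilon^2}(1-\omega).
\]

In the metric $\sqrt{1-\omega}$, the covering number of the Grassmannian at scale $\eta\le1$ lies between $(c/\eta)^{R(B-R)}$ and $(C/\eta)^{R(B-R)}$ (Szarek's theorem; see \cite{pajor}). By the pigeonhole principle, some ball of radius $\eta$ contains $16^{R(B-R)}$ points that are $c'\eta$-separated. Choose $\eta=c''\min\{1,\epsilon\}$ with $c''$ small. Since $B-R\ge B/2$, all pairwise divergences are then at most $R(B-R)\log2$. By Fano's inequality, any test between these points errs with probability at least $1/2$ at one of them. At that point, the estimator is at distance at least $c'\eta/2$ with probability at least $1/2$. \qed

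\end{document}
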